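\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sr}{\texttt{SR}}
\newcommand{\crc}{\texttt{CR-C}}

\title{Large Deviations under Adaptive Sampling:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang, Tzeng and Proutiere (2023) turns a large deviation
upper bound for the sampling proportions of a bandit algorithm into one for its
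empirical rewards. We give a short, self-contained proof whose only
probabilistic tools are Markov's inequality and the union bound. The idea is
that, whatever the algorithm does, its total empirical divergence is at most a
sum of independent random variables, one per arm. The proof covers unbounded
sets and arbitrary reward distributions at no extra cost. As applications, we
recover the guarantee for Successive Rejects, and we shorten the analysis of
conservative Continuous Rejects, whose published guarantee needs a correction.
\end{abstract}

\section{Introduction}

We consider a stochastic bandit with $K$ arms, whose reward distributions
$\nu_1,\ldots,\nu_K$ have means $\bmu=(\mu_1,\ldots,\mu_K)$. In each round, an
algorithm chooses an arm on the basis of the past and receives a fresh sample
from it. After $t$ rounds, arm $k$ has been pulled $N_k(t)$ times and its average
reward is $\hat\mu_k(t)$ (a fixed default value if $N_k(t)=0$). The allocation
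$\om(t)=(N_k(t)/t)_{k\in[K]}$ lies in the probability simplex $\Sigma$. In best
arm identification with a budget of $T$ pulls, an error occurs when the empirical
rewards are misleading, and one wants to know how fast the probability of this
event decays.

\medskip\noindent
{\bf Static and adaptive sampling.} Suppose that the rewards belong to a
one-parameter exponential family, with KL divergence $d$. Under a fixed
allocation $\om$, the exponential cost of observing $\hat\bmu(t)\approx\bl$ is
$\Psi(\bl,\om)=\sum_k\omega_kd(\lambda_k,\mu_k)$ \citep{glynn}. Under an adaptive
algorithm, the allocation is random and depends on the rewards.
\citet[Theorem~1]{wang} show that if the allocation $\om$ costs at least $I(\om)$,
then the pair $(\bl,\om)$ costs at least $\max\{\Psi(\bl,\om),I(\om)\}$.

\medskip\noindent
{\bf Contributions.}

\noindent
(a) We give an elementary proof of this theorem, in a stronger form
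(Theorem~\ref{thm:main}). The proof is Section~\ref{sec:proof}, and it has two
steps. Replacing the number of pulls of each arm by its worst possible value
removes the algorithm from the problem and leaves $K$ independent random
variables. A single threshold then splits the event of interest into a part
controlled by $\Psi$ and a part controlled by $I$.

\noindent
(b) The first step holds for all rounds at once, so it also applies when an arm is
discarded at a random time. We use it to recover the bound of \citet{wang} for
Successive Rejects (\sr) and to analyze their conservative Continuous Rejects
algorithm (\crc). Our bound for \crc\ has one more term than theirs, and an
example shows that it is false without this term. Part (a) does not depend on
these applications.

\section{Related Work}

The proof of \citet{wang} starts from the concentration inequality of
\citet[Theorem~2]{magureanu} for $\sum_kN_k(t)d(\hat\mu_k(t),\mu_k)$. This
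inequality rests on martingales, peeling and multivariate stochastic ordering,
and it is converted into a bound on exponential moments. The simplex is then cut
into thin slices according to the value of $\inf_{\bl}\Psi(\bl,\om)$, which is
shown to be continuous by Berge's maximum theorem. H\"older's inequality is
applied on each slice, and limits are taken in the H\"older exponents and in the
number of slices. The argument requires $\bl$ to range over a bounded set.
\citet[Theorem~8]{imbens} extend the result, for Gaussian rewards, to the
unbounded cones that arise in elimination algorithms.

Our proof needs no slicing, no H\"older inequality and no maximum theorem, and the
few lines of Lemma~\ref{lem:M} replace the concentration inequality. The latter,
like its refinement by \citet{koolen}, is much sharper than Lemma~\ref{lem:M} for
deviations of logarithmic size. The deviations that matter here are of order $t$,
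and at this scale polynomial factors are harmless.

The ingredients of Lemma~\ref{lem:M} are known. Drawing all rewards in advance is
a standard device \citep[Section~4.6]{lattimore}. In the fixed budget setting, it
is used for instance by \citet[Lemma~15]{komiyama} for batched algorithms and by
\citet{khair} for deterministic elimination schedules. The idea of summarizing
each arm by its worst deviation over all sample sizes, and of exploiting the
independence of these summaries, appears in \citet{lilucb} and \citet{jain}. The
two-sided Chernoff bound and the exponential moment derived from it are classical
\citep[Sections~2.2 and~5.1]{dembo}. Our contribution is to show that these tools
and one threshold suffice for the whole theorem.

\section{Large Deviation Upper Bounds for Adaptive Algorithms}

We first fix the definitions. We then state and prove the theorem, and illustrate
the method on \sr.

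\subsection{Rate functions}

\begin{definition}
A process $\{Z(t)\}_{t\ge1}$ with values in a metric space satisfies the Large
Deviation Principle (LDP) upper bound with rate function $I$ if $I$ is lower
semicontinuous with values in $[0,\infty]$ and, for every closed set $C$,
\begin{equation}\label{eq:ldp}
\liminf_{t\to\infty}\frac1t\log\frac1{\PP[Z(t)\in C]}\ge\inf_{z\in C}I(z).
\end{equation}
\end{definition}

We use the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$. For arbitrary
distributions $\nu_1,\ldots,\nu_K$ on $\RR$, define
\[
\phi_k(\eta)=\log\int e^{\eta x}\,\nu_k(dx),\qquad
d_k(x)=\sup_{\eta\in\RR}\{\eta x-\phi_k(\eta)\},\qquad
\Psi(\bl,\om)=\sum_{k=1}^K\omega_kd_k(\lambda_k).
\]
Taking $\eta=0$ shows that $d_k\ge0$. In an exponential family,
$d_k(x)=d(x,\mu_k)$, so $\Psi$ is the function of the introduction. Indeed, write
the densities as $e^{\eta x-b(\eta)}$, and let $\eta_k$ and $\eta'$ be the
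parameters with means $\mu_k$ and $x$. Then $\phi_k(\eta)=b(\eta_k+\eta)-b(\eta_k)$,
the supremum is attained at $\eta=\eta'-\eta_k$, and its value
$(\eta'-\eta_k)x-b(\eta')+b(\eta_k)$ is the KL divergence. At an endpoint of the
range of means, $d_k$ is the usual extension by continuity.

\subsection{From allocations to empirical rewards}\label{sec:statement}

\begin{theorem}\label{thm:main}
Consider any adaptive algorithm whose allocation $\{\om(t)\}_{t\ge1}$ satisfies
the LDP upper bound with rate function $I$. For all Borel sets $\cS\subseteq\RR^K$
and $W\subseteq\Sigma$,
\begin{equation}\label{eq:main}
\liminf_{t\to\infty}\frac1t\log\frac1{\PP[\hat\bmu(t)\in\cS,\ \om(t)\in W]}
\ \ge\ \inf_{\om\in\cl(W)}\max\{F_\cS(\om),I(\om)\},
\end{equation}
where $F_\cS(\om)=\inf_{\bl\in\cS}\Psi(\bl,\om)$ and $\cl(W)$ is the closure of
$W$. In particular, $\{\hat\bmu(t)\}_{t\ge1}$ satisfies the LDP upper bound with
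rate function $\hat I(\bl)=\min_{\om\in\Sigma}\max\{\Psi(\bl,\om),I(\om)\}$.
\end{theorem}

\noindent
We make three remarks before the proof.

\medskip\noindent
{\it (a) Comparison with the original statement.} Theorem~1 of \citet{wang}
consists of the same two assertions for exponential families. There,
\eqref{eq:main} is stated for bounded $\cS$, and the infimum defining $F_\cS$ is
taken over $\cl(\cS)$. Passing to the closure can only lower $F_\cS$, so
Theorem~\ref{thm:main} contains their statement. To let $\bl$ range only over
possible empirical means, such as $[0,1]^K$ for Bernoulli rewards, intersect $\cS$
with this set.

\noindent
{\it (b) Algorithms that know the budget.} The proof treats each $t$ separately.
It therefore remains valid if a different algorithm is run for each $t$.

\noindent
{\it (c) Level sets.} Both statements concern the upper bound \eqref{eq:ldp} only.
The level sets of $\hat I$ are closed, but they need not be bounded: think of a
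Gaussian arm that is pulled just once.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Draw in advance independent rewards $X_{k,n}\sim\nu_k$, for $k\in[K]$ and $n\ge1$,
independently of any randomization in the algorithm. Let the $n$-th pull of arm
$k$ return $X_{k,n}$. Each pull reads a new entry, so the law of the observations
is unchanged. Let $\bar X_{k,n}$ be the average of $X_{k,1},\ldots,X_{k,n}$, and set
\[
M_k(t)=\max_{1\le n\le t}n\,d_k(\bar X_{k,n}),\qquad M(t)=\sum_{k=1}^KM_k(t).
\]
Since $\hat\mu_k(s)=\bar X_{k,N_k(s)}$ whenever $N_k(s)\ge1$,
\begin{equation}\label{eq:dom}
s\,\Psi(\hat\bmu(s),\om(s))=\sum_{k=1}^KN_k(s)\,d_k(\hat\mu_k(s))\le M(t)
\qquad\text{for all }s\le t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ be the right-hand side of \eqref{eq:main}. We may assume that $R>0$. Fix
$r\in(0,R)$ and let
\[
C=\{\om\in\cl(W):F_\cS(\om)\le r\}.
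\]
By the definition of $R$, we have $I>r$ on $C$. The set $C$ is also closed.
Indeed, suppose that $\om^n\in C$ and $\om^n\to\om$. For any $\varepsilon>0$, we
have $\om\le(1+\varepsilon)\om^n$ coordinatewise for large $n$, and so
$F_\cS(\om)\le(1+\varepsilon)F_\cS(\om^n)\le(1+\varepsilon)r$.

If $\hat\bmu(t)\in\cS$ and $\om(t)\in W\setminus C$, then \eqref{eq:dom} gives
$M(t)\ge tF_\cS(\om(t))>tr$. Hence
\[
\PP[\hat\bmu(t)\in\cS,\ \om(t)\in W]\le\PP[\om(t)\in C]+\PP[M(t)>tr].
\]
Both terms are at most $e^{-tr+o(t)}$, the first by assumption and the second by
Lemma~\ref{lem:M} below. Letting $r\uparrow R$ proves \eqref{eq:main}.

For the last assertion, note that $\omega_kd_k(\lambda_k)$ is a supremum of
continuous functions of $(\bl,\om)$, so $\max\{\Psi,I\}$ is lower semicontinuous.
As $\Sigma$ is compact, the minimum defining $\hat I$ is attained and $\hat I$ is
lower semicontinuous. For $W=\Sigma$, exchanging the two infima gives
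$R=\inf_{\bl\in\cS}\hat I(\bl)$, and \eqref{eq:main} becomes \eqref{eq:ldp}.
\end{proof}

\begin{lemma}\label{lem:M}
For all $t\ge1$ and $r\ge0$, $\ \PP[M(t)>tr]\le(2t^2)^Ke^{-(t-1)r}$.
\end{lemma}

\begin{proof}
For $y\ge0$, the event $\{nd_k(\bar X_{k,n})>y\}$ is the union over $\eta\ne0$ of
the events $\{n(\eta\bar X_{k,n}-\phi_k(\eta))>y\}$. By Markov's inequality, each
has probability at most $e^{-y}$ (it is empty if $\phi_k(\eta)=\infty$). Those with
$\eta>0$ have the form $\{\bar X_{k,n}>a\}$. They are thus nested, and their union
also has probability at most $e^{-y}$. The same holds for $\eta<0$. A union bound
over the two signs and over $n\le t$ gives $\PP[M_k(t)>y]\le2te^{-y}$. With
$\gamma=1-1/t$, it follows that
\[
\E\big[e^{\gamma M_k(t)}\big]=1+\int_0^\infty\gamma e^{\gamma y}\,\PP[M_k(t)>y]\,dy
\le1+\frac{2t\gamma}{1-\gamma}=1+2t(t-1)\le2t^2 .
\]
The variables $M_k(t)$ depend on the rewards of different arms, so they are
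independent and $\E[e^{\gamma M(t)}]\le(2t^2)^K$. Markov's inequality gives the
result.
\end{proof}

\subsection{Application to the Successive Rejects algorithm}

For specific algorithms it is quicker to use Lemma~\ref{lem:M} directly. It shows
that for any events $\mathcal E_T$ and any constant $R$,
\begin{equation}\label{eq:rule}
\mathcal E_T\subseteq\{M(T)\ge RT-O(1)\}
\quad\Longrightarrow\quad
\liminf_{T\to\infty}\frac1T\log\frac1{\PP[\mathcal E_T]}\ge R .
\end{equation}
Here and below, $T$ is large and $O(1)$ is bounded by a deterministic constant
independent of $T$.

Assume that the rewards belong to an exponential family, with
$\mu_1>\mu_2\ge\dots\ge\mu_K$, and let $L_j=\frac12+\sum_{k=2}^j\frac1k$. The \sr\
algorithm \citep{audibert} pulls its candidate arms in turn, starting from
$\cC_K=[K]$. When the candidate set $\cC_j$ has $j>2$ arms and each has been
pulled $\lceil T/(jL_K)\rceil$ times, the empirically worst one, $\ell_j$, is
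discarded. The last two candidates share the rest of the budget. The empirically
worse of them is $\ell_2$, and the other is the answer $\hat\imath$. Define
\[
\Gamma_j=\min_{J\ni1,\ |J|=j}\ \inf\Big\{\sum_{k\in J}d_k(\lambda_k):
\lambda_1\le\lambda_k\text{ for all }k\in J\Big\}.
\]

\begin{theorem}[{\citealp[Theorem~2]{wang}}]\label{thm:sr}
Under \sr, for $j=2,\ldots,K$,
\[
\liminf_{T\to\infty}\frac1T\log\frac1{\PP[\ell_j=1]}\ge\frac{\Gamma_j}{jL_K}.
\]
The error probability thus decays at rate at least $\min_j\Gamma_j/(jL_K)$.
\end{theorem}

\begin{proof}
When $\ell_j$ is chosen, every candidate has at least $T/(jL_K)-O(1)$ pulls. This
includes $j=2$, because $L_K-\sum_{k=3}^K1/k=1$. If $\ell_j=1$, then
\eqref{eq:dom} at this round gives $M(T)\ge T\Gamma_j/(jL_K)-O(1)$, and
\eqref{eq:rule} applies.
\end{proof}

\section{Application to Continuous Rejects}

\crc\ discards arms at random times. To analyze it, \citet[Appendices~C--H]{wang}
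establish an LDP upper bound for its allocation and partition the time axis. Since
\eqref{eq:dom} holds in every round, neither step is needed. In this section,
$K\ge3$ and the rewards are Bernoulli with $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$.
Pinsker's inequality gives $d_k(x)\ge2(x-\mu_k)^2$.

\subsection{The algorithm}

\crc\ differs from \sr\ only in when it discards $\ell_K,\ldots,\ell_3$. Let $n_j$
be the number of pulls of $\ell_j$, and set
\[
B_j=T-\sum_{i=j+1}^Kn_i,\qquad m_j=\frac{B_j}{jL_j}.
\]
With $j>2$ candidates, the algorithm runs a test each time they all have the same
number $n>n_{j+1}$ of pulls. It discards the empirically worst candidate if the
gap between the two lowest empirical means in $\cC_j$ is at least
$\sqrt{m_j/n}-1$. No test is run in the first $\lfloor\theta_0T\rfloor$ rounds,
where $\theta_0\in(0,1/L_K)$ is a parameter. We encode this by an integer
$n_{K+1}=\theta_0T/K+O(1)$.

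\subsection{Analysis of \crc}

For $J\ni1$, let
\[
\xi_J=\inf\Big\{\sum_{k\in J}(\lambda_k-\mu_k)^2:
\bl\in\RR^K,\ \lambda_1\le\lambda_k\text{ for all }k\in J\Big\}.
\]
By clipping, the infimum is the same over $[0,1]^K$. In terms of $u=\bl-\bmu$, the
constraints read $u_k-u_1\ge\mu_1-\mu_k$, so $\xi_J$ is nondecreasing in the gaps.
Write $\xi_j=\xi_{[j]}$ and, for $j<K$, $\bar\xi_j=\xi_{[j-1]\cup\{j+1\}}$. Then
$\xi_J\ge\bar\xi_j\ge\xi_j>0$ for every $J\ne[j]$ of size $j\ge2$.

For $2\le j<K$, let $\zeta_j=\mu_j-\mu_{j+1}$ and
\[
h_j(\alpha)=\Big((1+\zeta_j)\sqrt\alpha-\frac1{\sqrt{(j+1)L_{j+1}}}\Big)_+^2,
\qquad
a_j=\begin{cases}1/((j+2)L_{j+1})&\text{if }j\le K-2,\\
\theta_0/K&\text{if }j=K-1.\end{cases}
\]
The function $h_j$ is continuous and nondecreasing, with $h_j(0)=0<h_j(1)$. Hence
there is a unique $\alpha_j\in(0,1)$ such that
$h_j(\alpha_j)=2\xi_j(1-\alpha_j)/(jL_j)$. Finally, set
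$\tilde\alpha_j=\max\{\alpha_j,a_j\}$ and
\[
\kappa_j=\min\Big\{\bar\xi_j,\ \xi_j\max\Big\{1,\frac{L_{j+1}}{L_j}(1-\tilde\alpha_j)\Big\}\Big\}
\quad(j<K),\qquad\kappa_K=\xi_K .
\]

\begin{theorem}\label{thm:cr}
Under \crc,
$\displaystyle\ \liminf_{T\to\infty}\frac1T\log\frac1{\PP[\hat\imath\ne1]}
\ge\min_{2\le j\le K}\frac{2\kappa_j}{jL_K}$.
\end{theorem}

Theorem~3 of \citet{wang} is this bound with $\alpha_j$ in place of
$\tilde\alpha_j$. The term $a_j$ accounts for an arm that is discarded at the very
first test of a phase. Example~1 shows that it cannot be dropped. The case
distinction on $\cC_j$, the inequality of Step~2 and the balancing through
$\alpha_j$ are taken from their analysis.

\begin{proof}
By \eqref{eq:rule}, it suffices to show that $\ell_j=1$ implies
$M(T)\ge2\kappa_jT/(jL_K)-O(1)$.

\smallskip\noindent
\underline{Step 1. The budget.} We claim that
\begin{equation}\label{eq:budget}
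\frac{B_j}{L_j}\ge\frac T{L_K}-O(1)\quad(2\le j\le K),\qquad
n_{j+2}\le a_jB_{j+1}+O(1)\quad(2\le j<K).
\end{equation}
We prove the first inequality, together with $n_{j+1}\le m_j+O(1)$, by downward
induction. Both hold for $j=K$. Suppose that they hold for some $j\ge3$. Any test
with $n\ge m_j$ succeeds, so $n_j\le\max\{m_j,n_{j+1}\}+1\le m_j+O(1)$. This count
is reached within the budget, since $jm_j=B_j/L_j$ and $L_j>1$. From
$B_{j-1}=B_j-n_j$ and $L_{j-1}=L_j-1/j$, we get
\[
\frac{B_{j-1}}{L_{j-1}}\ge\frac{B_j}{L_j}-O(1),\qquad\text{and hence}\qquad
n_j\le\frac{B_{j-1}}{jL_{j-1}}+O(1)\le m_{j-1}+O(1).
\]
This completes the induction. The bound on $n_j$ is the second inequality of
\eqref{eq:budget} with a shifted index. Its remaining case, $j=K-1$, holds by the
definition of $n_{K+1}$.

\smallskip\noindent
\underline{Step 2. The cost of discarding arm 1.} Suppose that $\ell_j=1$ and
$\cC_j=J$, with $j\ge3$. Let $\bl$ be the vector of empirical means at this time,
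and $g=(\sqrt{m_j/n_j}-1)_+$. For $k\in J\setminus\{1\}$, we have
$\lambda_k-\lambda_1\ge g$ and $\mu_k-\mu_1\ge-1$. Thus $\bl'=(\bl+g\bmu)/(1+g)$
satisfies the constraints defining $\xi_J$, and \eqref{eq:dom} gives
\[
M(T)\ge2n_j\sum_{k\in J}(\lambda_k-\mu_k)^2
=2n_j(1+g)^2\sum_{k\in J}(\lambda'_k-\mu_k)^2\ge2m_j\xi_J .
\]
If $j=2$, both candidates have at least $\lfloor m_2\rfloor$ pulls, so
$M(T)\ge2\lfloor m_2\rfloor\xi_J$. In all cases,
\begin{equation}\label{eq:cost}
M(T)\ge\frac{2\xi_JB_j}{jL_j}-O(1)\ge\frac{2\xi_JT}{jL_K}-O(1).
\end{equation}
This settles the cases $J\ne[j]$ and $j=K$. For $J=[j]$ and $j<K$, in view of
\eqref{eq:budget} and \eqref{eq:cost}, it remains to prove that
\begin{equation}\label{eq:gain}
M(T)\ge\frac{2\xi_j(1-\tilde\alpha_j)B_{j+1}}{jL_j}-O(1).
\end{equation}

\smallskip\noindent
\underline{Step 3. The previous phase.} Let $n=n_{j+1}-1$. If $n=n_{j+2}$ or
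$n\le\alpha_jB_{j+1}$, then $B_j\ge(1-\tilde\alpha_j)B_{j+1}-O(1)$ by
\eqref{eq:budget}, and \eqref{eq:gain} follows from \eqref{eq:cost}.

Otherwise $n>\alpha_jB_{j+1}$, and a test was run and failed at count $n$. Its
candidates were $[j]\cup\{\ell\}$, where $\ell=\ell_{j+1}>j$. Let $\bl$ now denote
the empirical means at that test. The gap between the two lowest is at least
$\min_{k\le j}\lambda_k-\lambda_\ell$. So some $k\le j$ satisfies
$\lambda_k-\lambda_\ell<\sqrt{m_{j+1}/n}-1$, whereas $\mu_k-\mu_\ell\ge\zeta_j$.
Therefore
\begin{align*}
M(T)&\ge2n\big[(\lambda_k-\mu_k)^2+(\lambda_\ell-\mu_\ell)^2\big]
\ge n\Big(1+\zeta_j-\sqrt{m_{j+1}/n}\Big)_+^2\\
&=B_{j+1}\,h_j(n/B_{j+1})\ge B_{j+1}\,h_j(\alpha_j),
\end{align*}
and \eqref{eq:gain} follows from the definition of $\alpha_j$.
\end{proof}

\noindent
{\bf Example 1.} Let $K=4$ and $\bmu=(\frac12+\varepsilon,\frac12-\varepsilon,0,0)$,
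so that $L_3=\frac43$ and $L_4=\frac{19}{12}$. Here $\xi_2=2\varepsilon^2$, while
$\bar\xi_2,\xi_3,\xi_4\ge\frac18$. For small $\varepsilon$, the minimum in
Theorem~\ref{thm:cr} is therefore attained at $j=2$. We have $a_2=\frac3{16}$, and
$\alpha_2\to\frac19$ as $\varepsilon\to0$. Theorem~\ref{thm:cr} thus gives the rate
$\frac{13}{19}\xi_2=\frac{117}{171}\xi_2$. With $\alpha_2$ in place of
$\tilde\alpha_2$, it would give $(\frac{128}{171}+o(1))\xi_2$.

The second rate is impossible. Consider the instance
$\bl=(\frac12-\delta,\frac12+\delta,0,0)$, with $\delta>0$ small. In the first
phase the two lowest empirical means are both $0$, so no arm is discarded before
$n\ge m_4=3T/19$. Arms 1 and 2 together thus receive at most $13T/19$ pulls. For
any event $\mathcal E$ determined by the run, the change-of-measure inequality
\citep[Lemma~1]{kaufmann} states that
\[
\sum_k\E_{\bl}[N_k(T)]\,d(\lambda_k,\mu_k)\ge
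d\big(\PP_{\bl}[\mathcal E],\PP_{\bmu}[\mathcal E]\big)
\ge\PP_{\bl}[\mathcal E]\log\frac1{\PP_{\bmu}[\mathcal E]}-\log2 .
\]
Take $\mathcal E=\{\hat\imath\ne1\}$. By Theorem~\ref{thm:cr} with arms 1 and 2
exchanged, $\PP_{\bl}[\mathcal E]\to1$. Letting $T\to\infty$ and then $\delta\to0$,
we obtain
\[
\limsup_{T\to\infty}\frac1T\log\frac1{\PP_{\bmu}[\hat\imath\ne1]}
\le\tfrac{13}{19}\,d\big(\tfrac12,\tfrac12+\varepsilon\big)
=\big(\tfrac{13}{19}+o(1)\big)\xi_2 .
\]
Hence the bound without $a_j$ fails for small $\varepsilon$, whatever $\theta_0$ is,
and Theorem~\ref{thm:cr} is sharp on this example to leading order in
$\varepsilon$.

\section{Conclusion}

The large deviation theorem of \citet{wang} follows from the pathwise inequality
\eqref{eq:dom}, a Chernoff bound for independent variables, and one threshold. The
same inequality reduces the analysis of \sr\ and \crc\ to a deterministic
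question: how large must $M(T)$ be on a run that ends in an error? We have not
treated the aggressive variant of Continuous Rejects. It would be interesting to
use this question to design better discarding rules.

\end{document}
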